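\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\prf}[1]{\smallskip\noindent\textit{#1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Exact Error-driven Phase Boundary in the Large-memory Minority Game on a Sparse Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that transmission errors produce a sharp dynamical transition in the Minority Game on a sparse network, with real histories and quenched strategies. There are $N\to\infty$ agents and $P=N^{\beta+o(1)}$ histories, with $0<\beta<2$. The critical error probability $q_c$ is found in closed form. Above it, the outcome series locks into a random cycle of length of order $\sqrt P$ for a stretched-exponential time. Below it, every recurring history reverses its outcome, up to time $\min(N,P)^{1-\varepsilon}$. In the thermodynamic limit $P\propto N$, for observation times between $N^{1/2+\varepsilon}$ and $N^{1-\varepsilon}$, the mean-square demand jumps from $O(N)$ to $N^{3/2}$ times a random variable of explicit law. For $\beta<1/2$ the low-error phase also lasts a stretched-exponential time, provided that the initial scores are slightly spread, or that the network is regular and ties are broken uniformly.
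\end{abstract}

\maketitle

A population competing for a scarce resource generates the data from which its members learn. The Minority Game (MG) \cite{CZ} is the standard model of this feedback. Its statistical mechanics was first developed with random information in place of the true outcome history \cite{CMZ}. True histories have been treated by formal path integrals \cite{Coolen} and, at fixed memory, by Markov chains \cite{WW}. In a crowded population, a recurring history tends to produce the opposite of its previous outcome \cite{Savit}, so that the series resembles an Eulerian Trail \cite{JHJ}.

Choe, Johnson and Hui \cite{CJH} let the agents consult their neighbors through a faulty channel. In simulations with $101$ agents and one bit of memory, they saw the Eulerian Trail give way to frozen or alternating outcomes as the error probability grew. They described this as a temporal symmetry breaking resembling a phase transition. Their Crowd-Anticrowd calculation reproduces the accompanying minimum in the fluctuations, but it takes the outcome dynamics as an input, as does the theory of error-free networks in Ref.~\cite{Lo}. Three questions remain. Is there a sharp transition when the population and the information space both grow? Where is it? What replaces the frozen and alternating states?

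Here we answer these questions from the microscopic rules. On either side of an explicit boundary, and for the times specified below, the outcome series is with high probability exactly the output of a random shift register. The register is invertible at low error and non-invertible at high error. The main obstacle is that past outcomes are correlated with every agent's strategies. We control this correlation one timescale at a time.

The model has an odd number $N$ of agents on a fixed graph, with degrees $d_i$. We call the sequence of graphs \emph{sparse} if the fraction of agents of degree $d$ tends to $\pi_d$, where $\pi_0<1$, and if
\begin{equation}
\sum_i(d_i+1)^2\le BN,\qquad \Delta:=\max_i(d_i+1)=N^{o(1)}
\label{sparse}
\end{equation}
for a constant $B$. With high probability this covers the random network of Ref.~\cite{CJH} at connectivity $p=\bar d/N$, for which $\pi$ is Poisson with mean $\bar d$.

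The outcomes are $y_t=\pm1$. The history $\mu_t=(y_{t-m},\dots,y_{t-1})$ takes $P=2^m$ values, and the initial word $(y_{-m-1},\dots,y_{-1})$ is uniformly random. Each agent owns $S\ge1$ strategies. The entries $a_j^\mu$ of the $NS$ strategies are independent fair signs, drawn once. Strategy $j$ has score
\[
U_j(t)=u_j+\sum_\mu a_j^\mu x_\mu(t),\qquad
x_\mu(t)=\sum_{0\le r<t,\ \mu_r=\mu}y_r .
\]
Each initial score $u_j$ is a sum of $\ell_0$ further independent fair signs, where $0\le\ell_0\le\log N$. The usual start from zero is $\ell_0=0$.

At each timestep, agent $i$ selects a highest-scoring strategy $j_i$ among the $K_i=S(d_i+1)$ owned by him and his neighbors. Ties may be broken by any rule that uses only the labels and scores of these strategies and fresh private coins. He plays $\xi_i a_{j_i}^{\mu_t}$. Here $\xi_i=1$ if the strategy is his own. Otherwise an independent coin gives $\xi_i=-1$ with probability $q$, and $\xi_i=1$ with probability $1-q$. The excess demand, the outcome and the fluctuation are
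\[
D(t)=-\sum_i\xi_i a_{j_i}^{\mu_t},\qquad y_t=\operatorname{sgn}D(t),\qquad
\sigma_T^2=\frac1T\sum_{t=0}^{T-1}D(t)^2 .
\]
A time $t\ge0$ is a \emph{return} if $\mu_t\in\{\mu_0,\dots,\mu_{t-1}\}$, and a \emph{first visit} otherwise.

We now state the results. Let $e_K$ be the expected maximum of $K$ independent standard Gaussians. Define $\Gamma$ and its zero $q_c$ by
\begin{equation}
\Gamma=\sum_d\pi_d\,e_{S(d+1)}\Big(1-\frac{2qd}{d+1}\Big),\qquad
q_c=\frac{\sum_d\pi_d\,e_{S(d+1)}}{2\sum_d\pi_d\,e_{S(d+1)}\,d/(d+1)} .
\label{qc}
\end{equation}
Thus $\Gamma>0$ below $q_c$ and $\Gamma<0$ above it. Both cases occur when $q_c<1$. Limits are taken as $N\to\infty$ with $S$ and $q\in[0,1]$ fixed, and `whp' means with probability tending to one.

\stmt{Theorem 1}
\emph{Let the network be sparse and let $P=N^{\beta+o(1)}$ with $0<\beta<2$. The game can be coupled to a uniformly random map $f:\{\pm1\}^m\to\{\pm1\}$, independent of the initial word, so that the following holds.}

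\emph{(a) Let $q<q_c$ and $T=\lfloor N^\gamma\rfloor$, where $0<\gamma<\min(1,\beta)$. Then whp}
\begin{equation}
y_t=y_{t-m-1}\,f(\mu_t)\qquad(0\le t\le T).
\label{low}
\end{equation}
\emph{In this period, whp, $(1-o(1))T$ different histories occur, none occurs three times, and every return reverses the earlier outcome. The ratio $\sigma_T^2/(N+N^2/P)$ is bounded in probability.}

\emph{(b) Let $q>q_c$, $T/\sqrt P\to\infty$ and $T\le\exp(N^\gamma)$, where $0<\gamma<1-\beta/2$. Then whp}
\begin{equation}
y_t=f(\mu_t)\qquad(0\le t\le T).
\label{high}
\end{equation}
\emph{The series becomes periodic after a time of order $\sqrt P$. Its period $L$ satisfies}
\begin{equation}
\frac{L}{\sqrt P}\to\Lambda\ \text{ in law},\qquad
\frac{L\,\sigma_T^2}{N^2}\to\Gamma^2\ \text{ in probability},
\label{law}
\end{equation}
\emph{where $\Lambda$ has density $\frac{\sqrt\pi}{2}\operatorname{erfc}(z/2)$ on $z>0$.}

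\emph{In both cases, whp and uniformly over all returns $t\le T$,}
\begin{equation}
D(t)=-(1+o(1))\,\Gamma N\,\frac{x_{\mu_t}(t)}{|x(t)|},
\label{force}
\end{equation}
\emph{where $|\cdot|$ is the Euclidean norm.}
\medskip

In particular, suppose that $P/N\to\alpha\in(0,\infty)$ and $T=\lfloor N^\gamma\rfloor$ with $1/2<\gamma<1$. Then $\sigma_T^2=O(N)$ in probability below $q_c$, whereas above $q_c$
\[
\frac{\sigma_T^2}{N^{3/2}}\to\frac{\Gamma^2}{\sqrt\alpha\,\Lambda}\quad\text{in law}.
\]
The fluctuation in the high-error phase therefore stays random in an infinite population. In a more crowded game we can follow the low-error phase for much longer.

\stmt{Theorem 2}
\emph{In the setting of Theorem 1, let $\beta<1/2$ and $q<q_c$. Assume either that $\ell_0\to\infty$, however slowly, or that the network is regular and ties are broken uniformly. Let $2P\le T\le\exp(N^\gamma)$ with $0<\gamma<1-\beta$. Then whp, for all $t\le T$ and all $\mu$, we have $|x_\mu(t)|\le1$, and the number of occurrences of $\mu$ before time $t$ is within $3m$ of $t/P$. Moreover, for a constant $C$, whp}
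\[
C^{-1}N^2/P\le\sigma_T^2\le Cm^3N^2/P .
\]

Under these assumptions $\sigma_T^2$ jumps at $q_c$ from $N^{2+o(1)}/P$ to order $N^2/\sqrt P$, even when averaged over stretched-exponential times.

The proofs rest on four ingredients. Below, $C$ denotes constants independent of $N$. A \emph{column} is a vector in $\{\pm1\}^{NS}$, such as $a^\mu$. Put $W_j=\sum_i\xi_i\one\{j_i=j\}$, so that $D=-W\cdot a^{\mu_t}$. The strategies of agent $i$ have at most $d_i+1$ users, and hence
\begin{equation}
|W|^2\le BN .
\label{W}
\end{equation}

\medskip\noindent(1) \emph{Sums over the network.} Attach independent random variables to the agents. Call $g_i$ \emph{local} if it depends only on the variables of $i$ and his neighbors. If the $g_i$ are local and $\E\exp(g_i^2/\kappa^2)\le2$, then
\begin{equation}
\Pr\Big(\Big|\sum_i(g_i-\E g_i)\Big|>z\Big)\le2\exp\Big(-\frac{z^2}{CN\Delta^2\kappa^2}\Big).
\label{local}
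\end{equation}
Indeed, color the agents with $\Delta^2$ colors so that agents within distance two have different colors. Terms of one color are independent. H\"older's inequality over the colors bounds the moment generating function of the centered sum at $\theta$ by $\exp(C\theta^2\Delta^2\kappa^2N)$. Markov's inequality gives Eq.~(\ref{local}).

\medskip\noindent(2) \emph{The demand without feedback.} Let $\Pr_0$ be the law under which columns $b^1,\dots,b^n$ are uniform, and independent of each other, of $u$ and of all coins. Fix integer weights $w_r\ge0$ and an index $s$ with $w_s\ge1$. Let the agents decide using the scores $U=u+\sum_rw_rb^r$, and put
\[
A=W\cdot b^s=\sum_i\xi_i b^s_{j_i}.
\]
In the next lemma, $u$ counts as $\ell_0$ additional columns of weight one. The symmetry between equally weighted columns which it uses also underlies the error-free calculation of Ref.~\cite{Lo}.

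\stmt{Lemma 1}
\emph{Suppose that $\max_rw_r/|w|\to0$ and $\ell\to\infty$. Suppose that at least $\ell$ columns have weight $1$, and that either at least $\ell$ have weight $w_s$ or at least $\ell$ have weight $w_s+1$. Then}
\[
\E_0A/N=\Gamma\,w_s/|w|+o(\ell^{-1/2}).
\]

\prf{Proof}
Fix an agent with $K_i=K$ and a strategy $j$ available to him. Let $\psi(z)=\Pr_0(j_i=j\mid U_j=z)$. His choice depends on the entries of strategy $j$ only through $U_j$, so
\[
\E_0[b_j^s\one\{j_i=j\}]=\E_0[b_j^s\psi(U_j)].
\]
For every tie rule, $\Pr_0(U_j<z)^{K-1}\le\psi(z)\le\Pr_0(U_j\le z)^{K-1}$. By the central limit theorem, $\psi(z)-\Phi(z/|w|)^{K-1}\to0$ uniformly for fixed $K$, where $\Phi$ is the Gaussian distribution function.

Suppose first that $s$ belongs to a set of $\ell$ columns of equal weight. Let $X$ be the sum of their $j$th entries divided by $\sqrt\ell$. By symmetry, $\E_0[b_j^s\psi(U_j)]=\ell^{-1/2}\E_0[X\psi(U_j)]$. Along any subsequence on which the correlation $w_s\sqrt\ell/|w|$ converges, $(X,U_j/|w|)$ tends to a Gaussian pair. We have $\E_0X^2=1$, and $\E[Z\Phi(Z)^{K-1}]=e_K/K$ for a standard Gaussian $Z$. Hence
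\begin{equation}
\E_0[b_j^s\psi(U_j)]=\frac{w_s}{|w|}\frac{e_K}{K}+o(\ell^{-1/2}).
\label{row}
\end{equation}

In the other case, choose $s'$ among $\ell$ columns of weight $w_s+1$. Only configurations with $b_j^{s'}=-b_j^s$ contribute to the left side of the identity
\[
\E_0[(b_j^{s'}-b_j^s)\psi(U_j)]=\E_0[b_j^{s'}\psi(U'_j)].
\]
Here $U'$ is obtained by changing the weights of $s$ and $s'$ to $0$ and $1$. The new weight vector has norm $(1+o(1))|w|$ and at least $\ell$ unit weights. The preceding argument evaluates the right side as $e_K/(K|w|)+o(\ell^{-1/2})$. It also gives Eq.~(\ref{row}) for $s'$. Subtraction gives Eq.~(\ref{row}) for $s$.

The errors multiply Eq.~(\ref{row}) by $1$ for the agent's own $S$ strategies and by $1-2q$ for the other $Sd_i$. Summing gives $\Gamma$. Large degrees are harmless: the left side of Eq.~(\ref{row}) is at most $2\ell^{-1/2}$ in modulus, so by Eq.~(\ref{sparse}) agents of degree above $d$ contribute at most $C/(d\sqrt\ell)$ to $|\E_0A|/N$.
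\done

\noindent(3) \emph{The effect of feedback.} In the game, a column is discovered together with the outcome which it produces. To describe this, let $W^r$ be an integer vector whose entries have odd sum. It may depend on $u$, on $b^1,\dots,b^{r-1}$, and on coins other than those used in $A$. The event
\[
E_r=\{W^r\cdot b^r<0\}
\]
has probability exactly $1/2$ given $u$, all coins and the earlier columns. Let $Q$ be $\Pr_0$ conditioned on $E_1\cap\dots\cap E_n$.

The bound $Q\le2^n\Pr_0$ controls $A$ only to within about $\sqrt{Nn}$. When $P\propto N$, this is already as large as the mean $N/\sqrt n$ at the first return. The next lemma replaces $\sqrt n$ by $\log n$. Its comparison of averages over doubling blocks is in the spirit of the multiscale estimates used for particle systems \cite{GJ}.

\stmt{Lemma 2}
\emph{Let $s\in I\subseteq[s,n]$ and $\lambda\ge1$. Assume that:}

\emph{(i) all columns in $I$ have weight $w_s$, and each $W^r$ depends on the columns in $I\cap[1,r)$ only through their sum;}

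\emph{(ii) $|I\cap[s,r]|\ge(r-s+1)/\lambda$ for $s\le r\le n$;}

\emph{(iii) for each $r\le s$, at least $(n-r+1)/\lambda$ columns in $[r,n]$ have weight at least $w_s$.}

\noindent\emph{Then for all $v\ge1$, with $C$ depending only on $S$ and $B$,}
\[
Q\Big(|A-\E_0A|>C\Delta^2\log(2n)\sqrt{\lambda Nv}\Big)\le C\log(2n)\,e^{-v}.
\]

\prf{Proof}
For an interval $J$, let $Q_J$ have density $\prod_{r\notin J}2\one_{E_r}$ with respect to $\Pr_0$. Integrating out the columns from last to first shows that $Q_J$ is a probability law. Clearly
\begin{equation}
Q\le2^{|J|}Q_J .
\label{drop}
\end{equation}
We pass from $A$ to $\E_0A$ in at most $C\log(2n)$ increments. It suffices to show that each exceeds $C\Delta^2\sqrt{\lambda Nv}$ in modulus with $Q$-probability at most $2e^{-v}$.

We first average over $I$. Set
\[
J_k=[s,s+2^k)\cap[1,n],\qquad I_k=I\cap J_k,\qquad
M_k=\frac1{|I_k|}\sum_{r\in I_k}W\cdot b^r .
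\]
Then $M_0=A$. We stop when $J_k=[s,n]$, and call the final average $M$.

Condition on $u$, all coins, the columns outside $I_{k+1}$, and the vector $\sum_{r\in I_{k+1}}b^r$. By (i), these determine $W$ and every event $E_r$ with $r\notin J_{k+1}$. The conditional law under $Q_{J_{k+1}}$ is therefore the same as under $\Pr_0$: the entries $(b_j^r)_{r\in I_{k+1}}$ are uniformly permuted, independently for each $j$.

Hoeffding's comparison for sampling without replacement \cite{Hoeffding} says that the centered mean of $\ell$ signs so sampled has moment generating function at most $e^{\theta^2/2\ell}$. Together with Eqs.~(\ref{W}) and (\ref{drop}), this gives
\[
Q(|M_k-M_{k+1}|>z)\le2^{|J_{k+1}|}\cdot2\exp\Big(-\frac{z^2|I_k|}{2BN}\Big).
\]
By (ii), $|I_k|\ge|J_{k+1}|/(2\lambda)$. Taking $z^2=8B\lambda Nv$ makes the right side at most $2e^{-v}$.

We next average out the columns, starting from the end. Let $R_k$ consist of the last $\min\{n,2^k(n-s+1)\}$ indices, stopping when $R_k=[1,n]$. Let $\mathcal H_k$ be generated by $u$ and the columns preceding $R_k$, and set $A_k=\E_0[A\mid\mathcal H_k]$. Given $\mathcal H_k$, the columns in $R_k$ and the coins used in $A$ have the same law under $Q_{R_k}$ as under $\Pr_0$.

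By symmetry within $I$, $A_0=\E_0[M\mid\mathcal H_0]$. Given $\mathcal H_0$, $M$ is a sum of local terms. The $i$th is bounded by the sum of the absolute values of $K_i$ averages, each of $|I|$ fair signs. By (ii), Eq.~(\ref{local}) applies to $M-A_0$ with $\kappa=C\Delta\sqrt{\lambda/|R_0|}$.

Also $A_k=\sum_ig_i$, where $g_i=\E_0[\xi_ib^s_{j_i}\mid\mathcal H_k]$ is local. We claim that
\begin{equation}
|g_i|\le CK_i\sqrt{\lambda/|R_k|}.
\label{pivot}
\end{equation}
The sign $b_j^s$ can affect whether $j_i=j$ only if $U_j-w_sb_j^s$ lies within $w_s$ of the best competing score. Erd\H{o}s's inequality \cite{Erdos} says that a sum of $\ell$ independent fair signs with weights at least $w_s$ lies in any interval of length $2w_s$ with probability at most $C/\sqrt{\ell+1}$. Applying it with (iii), and summing over $j$, proves Eq.~(\ref{pivot}).

Thus Eq.~(\ref{local}) applies to $A_k-A_{k+1}$ under $Q_{R_{k+1}}$, given $\mathcal H_{k+1}$. It also applies under $Q_{[1,n]}=\Pr_0$ to the last increment, which averages over $u$. Since $|R_{k+1}|\le2|R_k|$, in all these cases we may take $\kappa=C\Delta\sqrt{\lambda/|R|}$, where $R$ is the interval whose conditioning is dropped. By Eq.~(\ref{drop}), the increment exceeds $z$ in modulus with $Q$-probability at most
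\[
2^{|R|}\cdot2\exp\Big(-\frac{z^2|R|}{C\lambda N\Delta^4}\Big).
\]
This is at most $2e^{-v}$ when $z$ is a sufficiently large multiple of $\Delta^2\sqrt{\lambda Nv}$.
\done

\noindent(4) \emph{The geometry of the low-error series.} To verify (ii) and (iii) below $q_c$, we need repeated histories to be well separated. The recursion (\ref{low}) is the random invertible register studied by Arratia, Canfield and Hales \cite{ACH}. Their comparison with coin tossing treats segments of length up to $P^{2/3-\varepsilon}$. We need a weaker property for longer segments.

\stmt{Lemma 3}
\emph{Let $y$ follow Eq.~(\ref{low}) for all $t\ge0$, with $f$ and the initial word independent and uniform. Fix $0<\varepsilon<1$ and let $T\le P^{1-\varepsilon}$. There are an integer $C_0=C_0(\varepsilon)$ and a stopping time $\tau$ of $(\mu_t)$ such that $\tau>T$ whp and the following hold for large $m$.}

\emph{(i) Before $\tau$, each history occurs at most twice, and two occurrences have opposite outcomes.}

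\emph{(ii) In any interval of at most $m$ times before $\tau$, at most $C_0$ times carry a history which occurs twice before $\tau$.}

\emph{(iii) $\Pr(\mu_s=\mu_t,\ \tau\ge t)\le2^{C_0}/P$ for all $0\le s<t$.}

\prf{Proof}
View the histories as vertices of the de Bruijn graph. The word $\eta_t=(y_{t-m-1},\dots,y_{t-1})$ is the edge by which the series enters $\mu_t$. For each $f$, the update $\eta_t\mapsto\eta_{t+1}$ is a permutation. Hence every $\mu_t$ is uniform.

Put $\rho=\lfloor\varepsilon m/10\rfloor$. Call a history \emph{special} if its last $m-\rho$ letters have a period at most $2\rho$. There are at most $2^{3\rho+1}$ special histories. A history lying on a closed directed walk of length at most $2\rho$ is special. So is the starting point of two distinct directed walks of length at most $\rho$ with a common endpoint. Indeed, their lengths must differ, and the difference is a period of its last $m-\rho$ letters.

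Fix an integer $g>1+40/\varepsilon$. Let $\tau$ be the first $t\ge0$ at which one of three things happens:
\begin{itemize}
\item $\mu_t$ is special;
\item $t>0$ and $\mu_t=\mu_0$;
\item there are $g$ times in $[0,t]$, at mutual distances at least $\rho$, whose histories all lie on one directed walk of length $\rho$.
\end{itemize}
If $\eta_s=\eta_t$ with $s<t$, invertibility gives $\mu_{t-s}=\mu_0$. So no edge is repeated before $\tau$. Each vertex has two incoming edges, and Eq.~(\ref{low}) assigns them opposite outcomes. This proves (i).

For (ii), consider an interval of at most $\rho$ times before $\tau$. Its histories are distinct. Suppose that two of its times $t<t'$ have partners $s\ne t$ and $s'\ne t'$ before $\tau$, with $\mu_s=\mu_t$ and $\mu_{s'}=\mu_{t'}$. If $0<s'-s<\rho$, there are two short walks from $\mu_t$ to $\mu_{t'}$ with different first edges. If $0<s-s'<\rho$, there is a closed walk of length less than $2\rho$ through $\mu_t$. Both are impossible, since $\mu_t$ is not special. The partners are thus at least $\rho$ apart, so there are fewer than $g$ of them. This proves (ii) with $C_0=\lceil21g/\varepsilon\rceil$.

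At a first visit the outcome is a fresh fair sign. By (ii), at most $C_0$ of any $m$ consecutive times before $\tau$ are returns. Prescribing the last $\min(k,m)$ outcomes therefore gives, for any history $\nu$,
\begin{equation}
\Pr(\mu_{t+k}=\nu,\ \tau\ge t+k\mid\eta_0,\dots,\eta_t)\le2^{C_0-\min(k,m)} .
\label{hit}
\end{equation}
This proves (iii) for $t-s\ge m$. For $k=t-s<m$, equality of the histories also requires $\mu_s$ to have period $k$. That has probability $2^k/P$, and (iii) follows again.

It remains to bound $\Pr(\tau\le T)$. The first two stopping conditions contribute at most $(T+1)(2^{3\rho+1}+2^{C_0})/P=o(1)$. For the third, fix one of the at most $P^2$ walks of length $\rho$. Mark the first visit to its vertices, then the first visit at least $\rho$ steps later, and so on. By Eq.~(\ref{hit}), each further mark is made by time $\min(\tau,T)$ with conditional probability at most
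\[
(\rho+1)2^{C_0}\big(m2^{-\rho}+T/P\big)\le P^{-\varepsilon/20}.
\]
The third condition thus contributes at most $P^{2-(g-1)\varepsilon/20}=o(1)$.
\done

We can now combine the four ingredients.

\prf{Proof of Theorem 1}
Introduce a \emph{guided game}. At first visits its outcome is $\operatorname{sgn}D(t)$, and we use this to define $f(\mu_t)$ through Eq.~(\ref{low}) in case (a), or Eq.~(\ref{high}) in case (b). At returns its outcome is imposed by the same equation, although we still compute $D(t)$.

At a first visit, the column $a^{\mu_t}$ is independent of $W$ and of everything revealed so far. The outcome is therefore a fair sign, and the conditional mean of $D(t)^2$ is at most $BN$ by Eq.~(\ref{W}). After completing $f$ by independent signs, the guided series is exactly the stated random register. The true and guided games agree until an imposed outcome differs from $\operatorname{sgn}D(t)$. We shall prove Eq.~(\ref{force}) in the guided game and deduce that whp this does not happen by time $T$.

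Fix an initial word and a possible guided string $y_0,\dots,y_{t-1}$ for which $t$ is a return. Let $t_1<\dots<t_n$ be its first visits, with $\mu_{t_s}=\mu_t$. Define
\[
b^r=y_{t_r}a^{\mu_{t_r}},\qquad w_r=y_{t_r}x_{\mu_{t_r}}(t).
\]
Let $W^r$ be the vector $W$ at time $t_r$, computed along the fixed string. The string is produced precisely when $W^r\cdot b^r<0$ for every $r$. Conditionally on the string, the law is thus the law $Q$ of Lemma 2, and
\begin{equation}
D(t)=-y_{t_s}A .
\label{link}
\end{equation}

In case (a), choose $\varepsilon$ with $T\le P^{1-\varepsilon}$. By Lemma 3, whp $\tau>T$ and there is no return before time $P^{1/4}$. Consider a string with $P^{1/4}\le t\le T$ and $t<\tau$. Its weights are $0$ or $1$, with $w_s=1$ and $|x(t)|^2=(1-o(1))t$. Take $I=\{r\ge s:w_r=1\}$. Each of these columns has had weight one ever since its discovery, so condition (i) of Lemma 2 holds. By Lemma 3(ii), no $C_0+1$ consecutive columns all have weight zero. Conditions (ii) and (iii) therefore hold with $\lambda=2(C_0+1)$.

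Lemma 1 gives $\E_0A=(1+o(1))\Gamma N/\sqrt t$, uniformly over these strings. This is at least a constant times $N^{1-\gamma/2}$. Lemma 2 with $v=\log^2N$ bounds $|A-\E_0A|$ by $N^{1/2+o(1)}$, which is smaller because $\gamma<1$. Average the failure probability over strings and sum over $t\le T$. This proves Eq.~(\ref{force}). Since $\Gamma>0$, the demand reverses the earlier outcome, exactly as the guided game does. The two games therefore agree whp.

The number of different histories follows from Lemma 3(ii). By Lemma 3(iii), $t$ is a return before $\tau$ with probability at most $2^{C_0}t/P$. At such a return, Eq.~(\ref{force}) gives $D(t)^2\le2\Gamma^2N^2/t$. Hence, on an event $G$ of probability $1-o(1)$,
\begin{equation}
\E[\sigma_T^2\one_G]\le BN+2^{C_0+1}\Gamma^2N^2/P .
\label{valley}
\end{equation}
This completes (a).

In case (b), let $n$ be the first return, let $h<n$ satisfy $\mu_h=\mu_n$, and put $L=n-h$. Until time $n$ the guided outcomes are independent fair signs. We use the Poisson approximation for leftmost repeats \cite{ARMW} in the following form. In a fair sign sequence, take the pairs $s<t$ for which $\mu_s=\mu_t$ and the letters preceding these two words differ. After division by $\sqrt P$, these pairs converge to a Poisson process of intensity $1/2$ on $\{0<s<t\}$. The first repeat is leftmost unless $h=0$, and the probability that $\mu_0$ recurs within $O(\sqrt P)$ steps tends to zero. Thus $(h,n)/\sqrt P$ has limiting density $\frac12e^{-t^2/4}$ on $\{0<s<t\}$. The limiting density of $L/\sqrt P$ is
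\[
\frac12\int_z^\infty e^{-t^2/4}\,dt=\frac{\sqrt\pi}{2}\operatorname{erfc}(z/2).
\]

We may therefore work on the event $h,L\ge\sqrt P/H$ and $n\le H\sqrt P$, and let $H\to\infty$ after $N\to\infty$. Write a later time as $t=n+(k-1)L+i$, with $k\ge1$ and $0\le i<L$. The $h$ transient columns have weight $1$. The next $i$ columns have weight $k+1$. The remaining $L-i$ have weight $k$, and $s$ is the first of them. All the vectors $W^r$ were formed while every discovered column had weight one. So Lemma 2 applies with $I=[s,n]$ and $\lambda=H^2$. Lemma 1 applies with $\ell=\min(h,\lceil L/2\rceil)$.

Uniformly in $k$ and $i$,
\[
\frac1{2\sqrt n}\le\frac{w_s}{|x(t)|}\le\frac1{\sqrt L}.
\]
It follows that $\E_0A=(1+o(1))\Gamma Nw_s/|x(t)|$, which has modulus $N^{1-\beta/4+o(1)}$. With $v=2N^\gamma$, Lemma 2 bounds the deviation by $N^{(1+\gamma)/2+o(1)}$. This is smaller because $\gamma<1-\beta/2$. The failure probabilities, summed over $t\le\exp(N^\gamma)$, tend to zero. This proves Eq.~(\ref{force}). Now $\Gamma<0$, so by Eq.~(\ref{link}) the demand repeats the earlier outcome. Again the two games agree whp.

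As the lap number $k$ grows, $Lw_s^2/|x(t)|^2\to1$, uniformly for fixed $H$. Since $T/\sqrt P\to\infty$, the returns contribute $(1+o(1))\Gamma^2N^2/L$ to $\sigma_T^2$. The first visits contribute $o(N)$ in probability, which is negligible since $L=o(N)$. This proves Eq.~(\ref{law}).
\done

\prf{Proof of Theorem 2}
Here a direct union bound suffices. Choose $\delta>0$ with $1-\beta-2\delta>\max(\beta,\gamma)$. For each fixed $x\in\{0,\pm1\}^P$, history $\mu$ and time $t\le T$, compute the demand using the coins of time $t$. By Eq.~(\ref{local}), whp all $3^PP(T+1)$ such demands lie within $N^{1-\delta}/\sqrt P$ of their means.

If $x_\mu=0$, the mean is zero. Otherwise put $k=|x|^2+\ell_0\le2P$. The mean then has sign $-x_\mu$, and modulus between two positive constant multiples of $N/\sqrt k$. When $\ell_0\to\infty$, this follows from Lemma 1. On a $d$-regular network with uniform ties, symmetry gives the mean exactly. It is $-x_\mu(N/k)(1-2qd/(d+1))$ times the expected maximum of $S(d+1)\ge2$ independent sums of $k$ signs, and this maximum has mean of order $\sqrt k$. In both cases every nonzero coordinate returns to zero when visited. By induction, $x(t)$ stays in $\{0,\pm1\}^P$.

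For $s<t$, let $V(\mu)$ count the visits to $\mu$ in $[s,t)$, and put $z=x(t)-x(s)$. The edge leaving $\mu$ with outcome $y$ is used $(V(\mu)+yz_\mu)/2$ times. Let $\Pi$ average a function over the two predecessors of a history, and let $\chi$ denote the last letter. Counting arrivals gives
\[
V-\Pi V=\chi\,\Pi z+\one_{\mu_s}-\one_{\mu_t}.
\]
The operator $\Pi$ is doubly stochastic, and $\Pi^mV=(t-s)/P$. Applying $1+\Pi+\dots+\Pi^{m-1}$ yields, in both the maximum and Euclidean norms,
\begin{equation}
\|V-(t-s)/P\|\le m(\|z\|+2).
\label{flow}
\end{equation}
The maximum norm with $s=0$ gives the stated visit counts.

At least $(T-P)/2\ge T/4$ steps have $x_{\mu_t}(t)\ne0$. This gives the lower bound on $\sigma_T^2$. For the upper bound, let $t-s\le P/2$. Since $V$ is integer valued, $|V-(t-s)/P|^2\ge(t-s)/2$. If $|x(s)|^2$ and $|x(t)|^2$ are both at most $r\ge1$, Eq.~(\ref{flow}) forces $t-s\le32m^2r$. So a window of $P/2$ steps contains at most $33m^2r$ times with $|x|^2\le r$. Summing over dyadic $r\le P$, the sum of $|x(t)|^{-2}$ over the nonzero states in the window is $O(m^3)$. The upper bound follows.
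\done

Two points of scope deserve comment. First, the theorems require growing memory, so Eq.~(\ref{qc}) is not claimed to be the boundary at $m=1$. The correspondence with the simulations of Ref.~\cite{CJH} is nevertheless direct: at $m=1$, the cycles of Eq.~(\ref{high}) are precisely their two frozen series and their alternating series. Persistence of outcomes is familiar in majority games \cite{SS}, and Metzler \cite{Metzler} estimated the scale $\sqrt P$ for the cycles of a fixed random table. Theorem 1 shows that a minority-seeking population builds such a table for itself and then obeys it.

Second, outside the assumptions of Theorem 2, we have proved the low-error description only up to time $\min(N,P)^{1-\varepsilon}$. For small $\varepsilon$ this is far beyond the locking time $\sqrt P$, so it separates the phases sharply. It does not determine the stationary low-error state at $P\propto N$. We also make no claim at $q=q_c$.

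Equation (\ref{qc}) shows how connectivity shapes the boundary. The network enters only through its degree distribution, and always $q_c>1/2$. On a $d$-regular network, $q_c=(d+1)/(2d)$ for every $S$. On the random network with $S=2$, the high-error phase is accessible exactly when
\[
\sum_{d\ge0}\frac{\bar d^{\,d}}{d!}\,e_{2d+2}\,\frac{d-1}{d+1}>0 .
\]
The left side increases with $\bar d$ and vanishes at $\bar d\approx1.16$, which differs from the percolation threshold $\bar d=1$. The crowd terms in Eqs.~(\ref{law}) and (\ref{valley}) both carry the factor $\Gamma^2\propto(q-q_c)^2$. This is the large-memory counterpart of the valley of small fluctuations found in Ref.~\cite{CJH}.

Finally, the results bear on the proposal of Ref.~\cite{CJH} to use errors as a means of control. By Eq.~(\ref{force}), raising $q$ towards $q_c$ reduces the leading crowd response in proportion to $q_c-q$. Any fixed overshoot locks a large population into a cycle. When $P\propto N$, it raises the mean-square demand from $O(N)$ to order $N^{3/2}$ on the timescales considered here.

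\end{document}
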